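\documentclass{amsart}

\usepackage{amssymb,hyperref}
\usepackage[margin=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\GL}{GL}

\title{The Rank Needed to Learn a Path from its Signature Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Paths built from a dictionary of $m$ functions are encoded by matrices with $m$ columns. Pfeffer, Seigal and Sturmfels proved that, for a generic dictionary, a matrix of rank $m$ is identifiable from the third order signature tensor of its path. We show how far this rank hypothesis can be lowered. For a generic dictionary with $m\geq 3$, rank $\lfloor m/2\rfloor+2$ suffices and rank $\lfloor m/2\rfloor+1$ does not. A topological obstruction shows that no dictionary does better, except possibly by one when the matrices are real and $m$ is a power of two. For $d\geq 3$, a generic dictionary identifies all full rank paths in $d$-space exactly when $m\leq 2d-3$, and it identifies almost all of them when $m<\frac13d^2+\frac12d+\frac16$. For signatures truncated at a fixed order $k\geq4$, the largest dictionaries that identify all full rank paths up to scale have size of order $d^{k-2}$.
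\end{abstract}

\maketitle

\section{Introduction}

Uniqueness theorems for tensors come in two kinds. Some hold for almost all inputs, and their range is predicted by counting parameters. Others hold for every input that passes a rank test. Kruskal's theorem is of the second kind, and Derksen \cite{Der} showed that its rank inequality cannot be weakened. In this article we look for the best rank test for recovering a path from its signature.

The setting is due to Pfeffer, Seigal and Sturmfels \cite{PSS}. A \emph{dictionary} is a path $\psi$ in $\RR^m$, and a $d\times m$ matrix $X$ represents the path $X\psi$ in $\RR^d$. One wishes to find $X$ from the third order signature tensor of $X\psi$. By \cite[Corollaries 5.3 and 6.3]{PSS}, this is possible whenever $X$ has rank $m$, both for generic dictionaries and for the dictionary of piecewise linear paths. That hypothesis forces $m\leq d$. On the other hand, the data outnumber the unknowns as long as $m<\frac13d^2+\frac12d+\frac16$, and uniqueness in this range is conjectured in \cite[Section 2]{PSS}, following Am\'endola, Friz and Sturmfels \cite{AFS}. Since then, Schmitz \cite{Sch} has given a fast recovery algorithm for piecewise linear paths with invertible $X$, and Am\'endola, Lotter and Schmitz \cite{ALS} have computed fibers for examples of spline dictionaries. We know of no earlier rank guarantee for $m>d$, and of no obstruction for general dictionaries beyond the parameter count.

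We prove that, for a generic dictionary of size $m\geq3$, the correct hypothesis is
\[
\rank(X)\;\geq\;\lfloor m/2\rfloor+2 .
\]
Choosing the dictionary cleverly cannot lower this bound. Every dictionary admits a whole line of matrices of rank $\lfloor m/2\rfloor+1$ whose paths have the same signatures of orders one, two and three. The one case not covered by this statement is that of real matrices with $m$ a power of two. There we prove that the bound is sharp for generic dictionaries, and within one of optimal for all dictionaries. So a guarantee for all full rank paths in $d$-space stops near $m=2d$, far below the parameter count. For almost all paths, we prove that generic dictionaries do achieve the conjectured range. We make no claim about that conjecture for piecewise linear or polynomial paths.

Our methods have precedents. Dimension counts on incidence varieties and topological lower bounds are both used in phase retrieval \cite{CEHV,WX}. Comparing fixed spaces with conjugacy classes is the usual way to control generic stabilizers \cite{GG}. For symmetric tensors, the question about almost all matrices is the generic Torelli problem for linear sections studied by Patel \cite{Pat}. We use the Borsuk--Ulam method for products of spheres in the form given by Fadell and Husseini \cite{FH}. Characteristic classes were applied to restrictions of real polynomials to subspaces by Dol'nikov and Karasev \cite{DK}.

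Section \ref{sec:setup} defines the identifiability rank of a dictionary and states the main theorem. Section \ref{sec:fixed} bounds the spaces of Lie tensors fixed by a matrix. Section \ref{sec:upper} derives the identifiability results from these bounds. Section \ref{sec:lower} proves the lower bound, and can be read directly after Section \ref{sec:setup}. Section \ref{sec:higher} treats signatures of higher order.

\section{Dictionaries and their Identifiability Rank}
\label{sec:setup}

Let $\psi:[0,1]\to\RR^m$ be a piecewise smooth path with $\psi(0)=0$, and let $\KK$ be $\RR$ or $\CC$. The $k$th signature tensor of $\psi$ has entries
\[
\sigma^{(k)}(\psi)_{i_1\cdots i_k}\;=\;\int_{0\leq t_1\leq\cdots\leq t_k\leq1}{\rm d}\psi_{i_1}(t_1)\cdots{\rm d}\psi_{i_k}(t_k).
\]
For $X\in\KK^{d\times m}$ and a tensor $T$, we write $X\cdot T=[\![T;X,\ldots,X]\!]$ for the result of multiplying $T$ by $X$ on every side. Then $\sigma^{(k)}(X\psi)=X\cdot\sigma^{(k)}(\psi)$. The \emph{core tensor} of the dictionary is $C=\sigma^{(3)}(\psi)$.

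We call $X\in\KK^{d\times m}$ \emph{identifiable} over $\KK$ if the only solutions $Y\in\KK^{d\times m}$ of $Y\cdot C=X\cdot C$ are the matrices $\eta X$ with $\eta^3=1$. No rank condition is placed on $Y$. The \emph{identifiability rank} $\rho_\KK(\psi)$ is the least $\rho$ such that every matrix over $\KK$ with $m$ columns and rank at least $\rho$ is identifiable. The results of \cite{PSS} quoted above give $\rho_\RR(\psi)\leq m$.

\begin{example}
For the piecewise linear dictionary, the columns of $X$ are the steps of the path. The $(m-1)\times m$ matrices $[\,I\;\;0\,]$ and $[\,0\;\;I\,]$ have the same signature. Together with \cite[Corollary 6.3]{PSS}, this shows that $\rho_\RR=m$ for that dictionary.
\end{example}

We recall some standard facts from \cite{AFS,FV,Reu}. The logarithm of the signature of $\psi$, truncated at order $k$, is an element
\[
\Lambda\;\in\;\Lie^{\leq k}(\RR^m)\;=\;\Lie^1(\RR^m)\oplus\cdots\oplus\Lie^k(\RR^m)
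\]
of the free Lie algebra, and that of $X\psi$ is $X\cdot\Lambda$. Every $\Lambda$ arises from a piecewise linear path, by the Chen--Chow theorem \cite[Theorem 7.28]{FV}. A statement holds for a \emph{generic dictionary} if it holds for all $\Lambda$ outside a proper algebraic subset. For $k=3$ we write $\Lambda=(P,Q,L)$, so that
\begin{equation}
\label{eq:exp}
C\;=\;\tfrac16P^{\otimes3}+\tfrac12(P\otimes Q+Q\otimes P)+L .
\end{equation}
By a \emph{necklace} we mean a word up to cyclic rotation that is not a power of a shorter word. The space $\Lie^j(\KK^r)$ has a basis indexed by the necklaces of length $j$ in $r$ letters. Each basis vector is an iterated bracket of the letters of its necklace. We set $\lambda_k(r)=\dim\Lie^{\leq k}(\KK^r)$. In particular,
\[
\dim\Lie^3(\KK^r)=\tfrac13(r^3-r)\qquad\text{and}\qquad\lambda_3(r)=\tfrac13r^3+\tfrac12r^2+\tfrac16r .
\]

\begin{theorem}
\label{thm:main}
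Let $m\geq3$.
\begin{itemize}
\item[(a)] A generic dictionary of size $m$ has $\rho_\RR(\psi)=\rho_\CC(\psi)=\lfloor m/2\rfloor+2$.
\item[(b)] Every dictionary of size $m$ has $\rho_\KK(\psi)\geq\lfloor m/2\rfloor+2$, provided that $\KK=\CC$ or $m$ is not a power of two. If $m$ is a power of two, then $\rho_\RR(\psi)\geq m/2+1$.
\end{itemize}
\end{theorem}

The proof is completed at the end of Section \ref{sec:lower}. We begin with two reductions.

\begin{lemma}
\label{lem:rows}
Let the rows of $X_1$ be a basis of the row space of $X\neq0$. If $X_1$ is identifiable, then so is $X$.
\end{lemma}

\begin{proof}
After row operations, $X$ consists of $X_1$ followed by zero rows. Suppose that $Y\cdot C=X\cdot C$, and split $Y$ into corresponding blocks $Y_1,Y_2$. Multiplying by a matrix $[\,I\;\;A\,]$ gives $(Y_1+AY_2)\cdot C=X_1\cdot C$. So $Y_1+AY_2$ lies in the finite set $\{\eta X_1:\eta^3=1\}$ for every $A$. This forces $Y_2=0$ and $Y_1=\eta X_1$.
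\end{proof}

The second reduction is known \cite[Section 6]{AFS}. Here $P=\psi(1)$.

\begin{lemma}
\label{lem:descend}
Suppose that $XP\neq0$ and $\sigma^{(k)}(Y\psi)=\sigma^{(k)}(X\psi)$. Then $(\eta^{-1}Y)\cdot\Lambda=X\cdot\Lambda$ in $\Lie^{\leq k}(\KK^d)$, for some $\eta$ with $\eta^k=1$.
\end{lemma}

\begin{proof}
Symmetrizing gives $(YP)^{\otimes k}=(XP)^{\otimes k}$, so $YP=\eta XP$ with $\eta^k=1$. Now $X$ and $\eta^{-1}Y$ have the same signatures of orders $1$ and $k$. By the shuffle relations, an entry of order $1$ times an entry of order $j-1$ is a sum of entries of order $j$. Some entry of order $1$ is non-zero, so all orders up to $k$ agree, by descending induction.
\end{proof}

\section{Fixed Tensors under Congruence}
\label{sec:fixed}

In this section and the next we work over $\CC$. Let $g\in\GL(r,\CC)$ be a non-scalar matrix. We write $c$ for the dimension of its conjugacy class, and $q_j$ for the codimension of its fixed space in $\Lie^j(\CC^r)$. We also set $s=\min_\mu\rank(g-\mu I)$.

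Let $\beta_{\alpha,l}$ be the number of Jordan blocks of $g$ with eigenvalue $\alpha$ and size at least $l$. These numbers sum to $r$, the largest of them is $r-s$, and the centralizer of $g$ has dimension $r^2-c=\sum\beta_{\alpha,l}^2$. It follows that
\begin{equation}
\label{eq:class}
c=2r-2\ \text{ if } s=1,\qquad c=6\ \text{ if } (r,s)=(3,2),\qquad c\geq4r-8\ \text{ if } r\geq4,\ s\geq2 .
\end{equation}

\begin{lemma}
\label{lem:fixed}
The codimensions $q_j$ satisfy the following bounds.
\begin{itemize}
\item[(i)] $q_j\geq(r-2)^{j-1}$ for all $j\geq2$.
\item[(ii)] $q_1\geq s$, $\;q_2\geq\frac12(c-r)$, and $\,q_3\geq\frac13r(c-1)$.
\item[(iii)] If $s=1$ then $q_3\geq(r-1)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $g=g_0\exp(N)$, where $g_0$ is diagonalizable and $N$ is a nilpotent matrix commuting with $g_0$. Choose a Jordan basis for $N$ in each eigenspace of $g_0$. We label the $i$th basis vector by its eigenvalue $\gamma_i$ and an integer weight $\omega_i$. The weights on a block of size $l$ are $l-1,l-3,\ldots,1-l$. They come from an $\mathfrak{sl}_2$-triple that contains $N$ and commutes with $g_0$. In an $\mathfrak{sl}_2$-module, the dimension of $\ker N$ is the total multiplicity of the weights $0$ and $1$. Call a word \emph{neutral} if the eigenvalues of its letters have product $1$ and their weights have sum $0$ or $1$. Then $q_j$ is the number of necklaces of length $j$ that are not neutral.

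(i) Since $g$ is not scalar, there are two letters $i,i'$ with $\gamma_i\neq\gamma_{i'}$ or $\omega_i-\omega_{i'}=2$. For each word $w$ of length $j-1$ in the other $r-2$ letters, at least one of $iw$ and $i'w$ is not neutral. All these words define distinct necklaces.

(ii) The bound on $q_1$ is clear. Fix $\gamma\in\CC^*$ and $\omega\in\mathbb{Z}$. We count the ordered pairs $(i,i')$ with $\gamma_i\gamma_{i'}=\gamma$ and $\omega_i+\omega_{i'}\in\{\omega,\omega+1\}$. For an ordered pair of blocks, of sizes $l$ and $l'$, only one of these two sums has the right parity. Such a pair of blocks therefore contributes at most $\min(l,l')$. By the Cauchy--Schwarz inequality, the total is at most
\[
\sum_{\alpha,l}\beta_{\alpha,l}\,\beta_{\gamma/\alpha,l}\;\leq\;\sum_{\alpha,l}\beta_{\alpha,l}^2\;=\;r^2-c .
\]
So at least $c$ words of length two are not neutral. Fixing the first letter, we see that at least $rc$ words of length three are not neutral. In each case we discard the $r$ constant words and divide by the length.

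(iii) Suppose first that $g$ has eigenvalues $\gamma,\mu,\ldots,\mu$ with $\gamma\neq\mu$. There are $(r-1)^2$ necklaces of length three that use the first letter exactly once. Either none of them is neutral, or they are the only neutral ones. This suffices, because $\frac13(r^3-r)\geq2(r-1)^2$ for every integer $r\geq2$. Otherwise $g$ has one eigenvalue, and the weights are $1,-1,0,\ldots,0$. Then $(r-2)^2+1$ necklaces of length three have weight $-1$, and $2(r-2)$ have weight $\pm2$. These $(r-1)^2$ necklaces are not neutral.
\end{proof}

From now on, $F$ is either $\Lie^{\leq k}$ with $k\geq3$, or $\Lie^3$. The second case is needed for loops. We set $f(r)=\dim F(\CC^r)$, and we define $\varepsilon(r)\geq0$ by
\[
\dim\bigl\{(g,T)\in\GL(r,\CC)\times F(\CC^r)\,:\,g\cdot T=T\bigr\}\;=\;f(r)+\varepsilon(r).
\]
Thus $\varepsilon(0)=0$. Let $\nu(r)$ be the codimension in $F(\CC^r)$ of the set of elements that are fixed by some invertible non-scalar matrix.

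\begin{proposition}
\label{prop:inertia}
\leavevmode
\begin{itemize}
\item[(a)] Let $F=\Lie^{\leq k}$ with $k\geq3$. Then $\varepsilon(r)=0$ for all $r$. For $r\geq3$ we have $\nu(r)>r(r-3)$ and $\nu(r)\geq(r-2)^{k-1}-r^2$.
\item[(b)] Let $F=\Lie^3$. Then $\varepsilon(r)\leq4$ for all $r$. For $r\geq4$ we have $\nu(r)>r(r-4)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $g$ be non-scalar, with $t$ distinct eigenvalues. Lemma \ref{lem:fixed} and \eqref{eq:class} give the following table.
\[
\begin{array}{l|c|c|c}
 & t & q_3-c & q_1+q_2+q_3-c\\ \hline
r\geq3,\ s=1 & \leq2 & \geq r(r-4)+3 & \geq r(r-3)+2\\
r=3,\ s=2 & \leq3 & \geq-1 & \geq3\\
r\geq4,\ s\geq2 & \leq r & >r(r-4) & >r(r-3)
\end{array}
\]
The first row uses $q_1\geq1$, $q_2\geq r-2$ and $q_3\geq(r-1)^2$. The second uses $q_1,q_2\geq2$ and $q_3\geq5$. The third uses $q_1+q_2\geq2+\frac12(3r-8)\geq r$ and
\[
q_3-c\;\geq\;\tfrac13\bigl((r-3)(4r-8)-r\bigr)\;=\;r(r-4)+\tfrac13(r^2-9r+24)\;>\;r(r-4).
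\]
Let $q$ be the codimension of the fixed space of $g$ in $F(\CC^r)$.

We first bound $\nu$. An algebraic group that contains a non-scalar matrix contains one that is unipotent or has finite order. This follows from the Jordan decomposition and the density of torsion in diagonalizable groups. Such matrices form countably many conjugacy classes. The elements of $F(\CC^r)$ fixed by some member of a given class form a set of codimension at least $q-c$. A complex variety is not a countable union of subvarieties of smaller dimension. So the bounds on $\nu$ follow from the table and Lemma \ref{lem:fixed}(i).

We now bound $\varepsilon$. There are finitely many Jordan types, and the matrices of one type form a family of dimension $c+t$. A non-scalar type contributes at most $t-(q-c)$ to $\varepsilon(r)$. For $r\geq3$, the table shows that this is at most $0$ in (a) and at most $4$ in (b). Scalar matrices contribute nothing when $f(r)>0$, because only finitely many of them act trivially. This settles $r\geq3$, and also $r=1$ in (a). For $r\leq2$ in (b) we use $\varepsilon(r)\leq r^2$.

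It remains to treat $r=2$ in (a). Adding summands to $F$ cannot decrease $q$, so we may take $k=3$. Then $F(\CC^2)=\CC^2\oplus\det\oplus\,(\CC^2\otimes\det)$ has dimension $5$. The fixed space of a non-scalar $g$ is zero unless $g$ lies on a hypersurface. It has dimension at most $3$, with equality only for unipotent $g$. The resulting sets of pairs $(g,T)$ have dimensions at most $4+0$, $\,3+2$ and $2+3$.
\end{proof}

\section{Identifiability beyond Full Column Rank}
\label{sec:upper}

For fixed matrices $X$ and $Y$, the equation $X\cdot\Lambda=Y\cdot\Lambda$ is linear in $\Lambda$. We first find the number of conditions it imposes.

\begin{lemma}
\label{lem:kernel}
Let $X,Y\in\CC^{d\times M}$ with $\rank X=d$. Let $R\subseteq\CC^d$ be the largest subspace with $X\T R=Y\T R$, and define $g\in\GL(R)$ by $Y\T|_R=X\T g$. Then the equation $X\cdot\Lambda=Y\cdot\Lambda$ defines a subspace of $F(\CC^M)$ of codimension $f(d)-\dim F(R)^g$, where $F(R)^g$ is the fixed space of $g$.
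\end{lemma}

\begin{proof}
The subspace $R$ exists because the condition on it is preserved under sums. The functor $F$ is a direct sum of Schur functors, so it commutes with duality. Hence the codimension equals the rank of the map $T\mapsto X\T\cdot T-Y\T\cdot T$ on $F(\CC^d)$. The kernel of this map contains $F(R)^g$.

Conversely, let $T$ be in the kernel. Let $R_T$ be its support, that is, the smallest subspace whose tensor powers contain all components of $T$. Since $X\T$ is injective, the support of $X\T\cdot T$ is $X\T R_T$. The support of $Y\T\cdot T$ lies in $Y\T R_T$. So $X\T R_T\subseteq Y\T R_T$, and equality holds by comparing dimensions. Thus $R_T\subseteq R$. Applying a projection onto $R$ shows that $T\in F(R)$. Finally, $X\T\cdot T=X\T\cdot(g\cdot T)$ gives $g\cdot T=T$.
\end{proof}

For integers $0\leq r\leq d$, we set
\[
h(r)\;=\;f(d)-f(r)-(d-r)(M+r).
\]
This sequence is concave. Indeed, for $r\geq1$ the number $f(r+1)-2f(r)+f(r-1)$ counts the basis necklaces in $r+1$ letters that use both of two given letters. There are at least two of these, of length three.

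\begin{proposition}
\label{prop:count}
Let $2\leq d\leq M$, and let $\delta$ be the minimum of $\nu(d)$ and the numbers $h(r)-\varepsilon(r)$ for $0\leq r<d$. For $\Lambda\in F(\CC^M)$, let $\mathcal{B}_\Lambda$ be the set of matrices $X\in\CC^{d\times M}$ of rank $d$ such that $Y\cdot\Lambda=X\cdot\Lambda$ for some $Y$ that is not a scalar multiple of $X$. For generic $\Lambda$, the set $\mathcal{B}_\Lambda$ has codimension at least $\delta$, and it is empty if $\delta>d(M-d)$.
\end{proposition}

\begin{proof}
We show that the constructible set of pairs $(X,\Lambda)$ with $X\in\mathcal{B}_\Lambda$ has codimension at least $\delta$. We split it according to the dimension $r$ of the subspace $R$ in Lemma \ref{lem:kernel}.

If $r=d$, then $Y=g\T X$, and the non-scalar matrix $g\T$ fixes $X\cdot\Lambda$. The linear map $\Lambda\mapsto X\cdot\Lambda$ is onto $F(\CC^d)$. So this part has codimension at least $\nu(d)$.

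Now fix $r<d$, the matrix $X$, and the number $j=\dim F(R)^g$. There are $r(d-r)$ parameters for $R$, and at most $f(r)+\varepsilon(r)-j$ for $g$. These choices determine $Y\T$ on $R$, which leaves $(d-r)M$ parameters for $Y$. By Lemma \ref{lem:kernel}, each $Y$ imposes $f(d)-j$ conditions on $\Lambda$. The number of conditions exceeds the number of parameters by at least $h(r)-\varepsilon(r)$.

The first claim follows by taking the fiber over a generic $\Lambda$. The group $\GL(d,\CC)$ acts freely on $\mathcal{B}_\Lambda$ by left multiplication. So, if $\mathcal{B}_\Lambda$ is non-empty, its codimension is at most $dM-d^2$.
\end{proof}

\begin{theorem}
\label{thm:upper}
For a generic dictionary of size $m$, every real or complex matrix of rank at least $\lfloor m/2\rfloor+2$ is identifiable.
\end{theorem}

\begin{proof}
It suffices to work over $\CC$. By Lemma \ref{lem:rows}, we may assume that $X$ is a $d\times m$ matrix of rank $d$. The hypothesis says that $d\leq m\leq2d-3$, so $d\geq3$. Only finitely many values of $d$ occur, and we fix one of them. Suppose that $Y\cdot C=X\cdot C$.

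First let $XP\neq0$. By Lemma \ref{lem:descend}, we may rescale $Y$ by a cube root of unity so that $Y\cdot\Lambda=X\cdot\Lambda$. We apply Proposition \ref{prop:count} with $F=\Lie^{\leq3}$ and $M=m$. By Proposition \ref{prop:inertia}(a), we have $\varepsilon=0$ and $\nu(d)>d(M-d)$. The sequence $G(r)=h(r)-d(M-d)$ is concave in $r$ and decreases as $M$ grows. At $M=2d-3$ we have
\[
G(0)=\tfrac16d\,(2d^2-15d+37)>0\qquad\text{and}\qquad G(d-1)=4 .
\]
So $G(r)>0$ for all $r<d$, and $\mathcal{B}_\Lambda$ is empty. Hence $Y$ is a scalar multiple of $X$. The scalar is $1$, since $YP=XP\neq0$.

Next let $XP=0$. Symmetrizing shows that $YP=0$. By \eqref{eq:exp}, our equation becomes $Y\cdot L=X\cdot L$. Both matrices factor through the space $\CC^m/\CC P$ of dimension $M=m-1$, and the image of $L$ in $\Lie^3(\CC^m/\CC P)$ is generic. We have $d\leq M\leq2d-4$, so $d\geq4$. We apply Proposition \ref{prop:count} with $F=\Lie^3$. By Proposition \ref{prop:inertia}(b), we have $\nu(d)>d(M-d)$. Define $G$ as before. At $M=2d-4$,
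\[
G(0)=\tfrac13d\,(d^2-9d+23)\geq4,\qquad G(1)=G(0)+d-3\geq5,\qquad G(d-1)=5 .
\]
By concavity, $G(r)>\varepsilon(r)$ for all $r<d$. So every solution has the form $Y=\eta X$. The tensor $X\cdot L$ is non-zero, since otherwise $gX$ would be a solution for every $g$. Therefore $\eta^3=1$.
\end{proof}

If we only ask to recover almost all matrices, the same count reaches much larger dictionaries. For $k=3$, the next result is the uniqueness conjecture of \cite[Section 2]{PSS} for generic dictionaries and generic matrices.

\begin{corollary}
\label{cor:generic}
Let $k\geq3$, $\,3\leq d\leq m$ and $md<\lambda_k(d)$. For a generic dictionary of size $m$, a generic matrix $X\in\KK^{d\times m}$ is determined by $\sigma^{(k)}(X\psi)$ up to a $k$th root of unity.
\end{corollary}

\begin{proof}
Take $F=\Lie^{\leq k}$ and $M=m$. Then $h(0)>0$ and $h(d)=0$, so $h(r)>0$ for all $r<d$ by concavity. Proposition \ref{prop:inertia}(a) now gives $\delta>0$. Thus a generic $X$ has rank $d$, satisfies $XP\neq0$, and lies outside $\mathcal{B}_\Lambda$. We conclude by Lemma \ref{lem:descend}, as in the first case of Theorem \ref{thm:upper}.
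\end{proof}

\section{An Obstruction for Arbitrary Dictionaries}
\label{sec:lower}

We now fix any dictionary $\psi$ of size $m$. We construct paths with equal signatures that differ in a single coordinate. A row vector $v\in\KK^m$ gives a function $v\psi$ on $[0,1]$, which we also call $v$. Consider the multilinear forms
\[
p(v)=v(1),\qquad a(v,w)=\int_0^1v\,{\rm d}w,\qquad b(v,u,w)=\int_0^1v\,u\,{\rm d}w .
\]
The form $b$ is symmetric in its first two arguments. Integration by parts gives
\begin{equation}
\label{eq:parts}
a(v,w)+a(w,v)=p(v)p(w),\qquad b(u,v,w)+b(v,w,u)+b(w,u,v)=p(u)p(v)p(w).
\end{equation}
It also shows that the third order signature entry for the rows $v,w,u$ is $a(v,w)p(u)-b(v,u,w)$. So the signature of $X\psi$ up to order three carries the same information as the values of $p,a,b$ on the rows of $X$.

We write $B_v(u,w)=b(v,u,w)$. If $p(v)=0$, then \eqref{eq:parts} implies
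\begin{equation}
\label{eq:eigen}
a(v,v)=0\qquad\text{and}\qquad B_v(v,z)+2B_v(z,v)=0\quad\text{for all }z .
\end{equation}
We say that $v$ is \emph{silent} on a subspace $W\subseteq\KK^m$ if
\[
p(v)=0,\qquad a(v,w)=0,\qquad B_v(w,w')=0\qquad\text{for all }w,w'\in W .
\]

\begin{lemma}
\label{lem:silent}
Let $v$ be silent on $W$, and let $u$ satisfy $B_v(u,w)=0$ for all $w\in W$. Let $X_t$ be the matrix whose rows are a fixed basis of $W$ followed by $u+tv$. Then $X_t\psi$ and $X_{-t}\psi$ have the same signatures up to order three. If $v\in W$, then these signatures do not depend on $t\in\KK$.
\end{lemma}

\begin{proof}
Put $y=u+tv$. By \eqref{eq:parts}, the values of $p,a,b$ that involve $y$ are determined by the values on $W$ together with
\[
p(y),\qquad a(y,w),\qquad b(y,w,w'),\qquad b(y,y,w)\qquad\text{for }w,w'\in W .
\]
The first three do not depend on $t$, because $v$ is silent on $W$. The last one equals $b(u,u,w)+t^2B_v(v,w)$. This is even in $t$, and it is constant if $v\in W$.
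\end{proof}

\begin{example}
Consider cubic paths in the plane, parametrized by $s\in[-1,1]$. Take $v=1-s^2$, $\,W=\RR v$ and $u=7s^3-3s+4$. Then $v$ is silent on $W$, and $B_v(u,v)=-\frac12\int v^2\,{\rm d}u=0$. So the paths $(v,\,u+tv)$, for $t\in\RR$, all have the same signatures up to order three.
\end{example}

We next show that large subspaces with a silent vector always exist. Fix $n\geq1$ with $2n\leq m$. Let $\mathcal{N}$ be the product of $n$ copies of $\KK\PP^{m-1}$, with points $(v,w_1,\ldots,w_{n-1})$. Let $Z\subseteq\mathcal{N}$ be the set on which these vectors are pairwise orthogonal and $v$ is silent on
\[
W\;=\;{\rm span}(v,w_1,\ldots,w_{n-1}).
\]
For $\KK=\CC$, orthogonality refers to the Hermitian inner product. We take cohomology with coefficients in $\mathbb{F}_2$ if $\KK=\RR$, and in $\mathbb{Z}$ if $\KK=\CC$. The ring $H^*(\mathcal{N})$ is the polynomial ring in the hyperplane classes $\ell,x_1,\ldots,x_{n-1}$ of the factors, modulo their $m$th powers.

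We use two standard facts. If a space is covered by two open sets, then the product of a class that vanishes on the first and a class that vanishes on the second is zero. Also, a compact semialgebraic subset of a compact semialgebraic set is a deformation retract of a neighborhood. So a class that vanishes on such a subset vanishes near it.

\begin{lemma}
\label{lem:height}
The restriction of $\ell^{\,n-1}$ to $Z$ is non-zero. If $\KK=\CC$, it has infinite order. In particular, $Z$ is non-empty.
\end{lemma}

\begin{proof}
By \eqref{eq:eigen}, the set $Z$ is the common zero set of the following expressions. Each is a continuous section of a $\KK$-line bundle on $\mathcal{N}$. We list the Euler classes modulo $2$.
\[
\begin{array}{l|c}
p(v)\ \text{ and }\ B_v(w_i,w_i) & \ell\\
B_v(v,w_i) & x_i\\
a(v,w_i)\ \text{ and }\ \langle v,w_i\rangle & \ell+x_i\\
\langle w_i,w_j\rangle\ \text{ for } i<j & x_i+x_j\\
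B_v(w_i,w_j)\ \text{ and }\ B_v(w_j,w_i)\ \text{ for } i<j & \ell+x_i+x_j
\end{array}
\]
The Euler class $e$ of the direct sum of these bundles vanishes on $\mathcal{N}\setminus Z$, and
\[
e\;\equiv\;\ell^{\,n}\prod_ix_i(\ell+x_i)^2\,\prod_{i<j}(x_i+x_j)(\ell+x_i+x_j)^2\pmod 2 .
\]
The coefficient of $\ell^{\,n}$ is $\Delta^3\prod_ix_i^3$, where $\Delta=\prod_{i<j}(x_i+x_j)$. Modulo $2$, the Vandermonde expansion gives
\[
\Delta^3\;\equiv\;\Delta(x_1,\ldots,x_{n-1})\,\Delta(x_1^2,\ldots,x_{n-1}^2)\;\equiv\;\sum_{\pi,\tau}x^{\pi+2\tau},
\]
where $\pi$ and $\tau$ run over the rearrangements of $\iota=(0,1,\ldots,n-2)$.

We claim that $\pi+2\tau=\iota+(n-2,\ldots,n-2)$ has exactly one solution. Subtract the mean $\frac12(n-2)$ from the entries of $\pi,\tau,\iota$. This gives vectors $\pi',\tau',\iota'$ of equal Euclidean length, and the equation becomes $2\tau'=\iota'-\pi'$. By the equality case of the triangle inequality, it holds exactly when $\tau'=\iota'=-\pi'$.

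Hence the monomial $\ell^{\,2n-1}x_1^{n+1}x_2^{n+2}\cdots x_{n-1}^{2n-1}$ has an odd coefficient in $\ell^{\,n-1}e$. All its exponents are less than $m$. So $\ell^{\,n-1}e\neq0$, and this class has infinite order if $\KK=\CC$. Any class that vanishes on $Z$ has product zero with $e$, and the lemma follows.
\end{proof}

On $Z$ we have vector bundles $\cL\subseteq\cW\subseteq\cV$ with fibers $\KK v\subseteq W\subseteq\KK^m$. The bundle $\cV$ is trivial, and $\cL^*$ has Euler class $\ell$.

\begin{theorem}
\label{thm:lower}
Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $d\geq2$ and $m\geq2d-1$;
\item[(ii)] $d\geq3$ and $m=2d-2$, where $\KK=\CC$ or $m$ is not a power of two.
\end{itemize}
Then, for every dictionary of size $m$, there is an affine line of rank $d$ matrices in $\KK^{d\times m}$ whose paths all have the same signatures up to order three.
\end{theorem}

\begin{proof}
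Set $n=d-1$. By Lemma \ref{lem:silent}, it suffices to find a point of $Z$ and a vector $u\notin W$ such that $B_v(u,w)=0$ for all $w\in W$. The matrices $X_t$ then have rank $n+1$. In case (i) any point of $Z$ will do, because the $n$ linear conditions on $u$ leave a space of dimension at least $m-n>n$.

In case (ii) we have $m=2n$. Since $B_v$ vanishes on $W\times W$, the form $b$ induces a map of rank $n$ bundles
\[
\cV/\cW\;\longrightarrow\;(\cL\otimes\cW)^*
\]
on $Z$. Suppose that no vector $u$ exists at any point. Then this map is an isomorphism, so $\cV\cong\cW\oplus(\cL\otimes\cW)^*$. Dualizing and tensoring with $\cL^*$ exchanges the two summands. Therefore
\[
(\cL^*)^{\oplus m}\;\cong\;\cV^*\otimes\cL^*\;\cong\;\cV
\]
is trivial. Taking total Stiefel--Whitney or Chern classes, we find that $(1+\ell)^m=1$ on $Z$.

If $\KK=\CC$, this gives $m\ell=0$, which contradicts Lemma \ref{lem:height} because $n\geq2$. If $\KK=\RR$, let $2^j$ be the largest power of two dividing $m$. The binomial coefficient $\binom{m}{2^j}$ is odd, so $\ell^{\,2^j}=0$ on $Z$. Since $m$ is even and not a power of two, we have $m\geq6$ and $2^j\leq m/3\leq n-1$. This again contradicts Lemma \ref{lem:height}.
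\end{proof}

For real matrices and $m$ a power of two, we use the first conclusion of Lemma \ref{lem:silent} instead. It produces a path with the same signature as its mirror image.

\begin{proposition}
\label{prop:mirror}
Let $m=2n$ with $n\geq2$ even. For a generic dictionary of size $m$, there is a real $(n+1)\times m$ matrix of rank $n+1$ whose signatures up to order three are unchanged when its last row is negated.
\end{proposition}

\begin{proof}
We work over $\RR$. For a point of $Z$ and a vector $z\notin W$, consider the conditions
\begin{equation}
\label{eq:mirror}
a(v,z)=0\qquad\text{and}\qquad2B_v(z,w)+B_v(w,z)=0\quad\text{for all }w\in W .
\end{equation}
The left hand sides vanish for $z\in W$. By \eqref{eq:eigen}, the second one also vanishes for $w=v$. So they define a map of rank $n$ bundles
\[
\cV/\cW\;\longrightarrow\;\cL^*\otimes\bigl(\RR\oplus(\cW/\cL)^*\bigr).
\]
Let $\omega$ be the first Stiefel--Whitney class of $\cW$. The determinant of our map is a section of a line bundle with class $\omega+n\ell+(\omega+\ell)=\ell$, since $n$ is even. Let $Z_0\subseteq Z$ be its zero set, so that $\ell$ vanishes on $Z\setminus Z_0$. Let $\Sigma\subseteq\RR\PP^{m-1}$ be the projection of $Z_0$ to the factor of $v$. If $\Sigma$ were empty or had dimension less than $n-2$, then $\ell^{\,n-2}$ would vanish on $Z_0$. So $\ell^{\,n-1}$ would vanish on $Z$, contrary to Lemma \ref{lem:height}. We conclude that the flags
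\[
\RR v\;\subset\;W\;\subset\;W+\RR z,\qquad\dim W=n,
\]
for which $v$ is silent on $W$ and \eqref{eq:mirror} holds, form a non-empty set of dimension at least $n-2$.

We claim that, for a generic dictionary, one of these flags has $B_v(z,v)\neq0$. Fix a flag and an adapted basis $v,w_1,\ldots,w_{n-1},z$, and let $y,y'$ range over $w_1,\ldots,w_{n-1},z$. If the flag satisfies our conditions and $B_v(z,v)=0$, then
\[
p(v)=0,\quad a(v,y)=0,\quad B_v(v,y)=0,\quad B_v(w_i,w_j)=0,\quad2B_v(z,w_i)+B_v(w_i,z)=0 .
\]
These are $1+2n+(n-1)^2+(n-1)=n^2+n+1$ equations.

To see that they are independent, consider all triples $(p,a,b)$ that satisfy \eqref{eq:parts}, with $b$ symmetric in its first two arguments. They form an affine space of dimension $\lambda_3(m)$. The values $p(v)$, $a(v,y)$, $B_v(v,y)$ and $B_v(y,y')$ are part of a coordinate system on it, because the relations \eqref{eq:parts} can be solved for $a(y,v)$, $b(v,y,v)$ and $b(y,y',v)$. The polynomial map $\Lambda\mapsto(p,a,b)$ is injective. So our equations hold on a set of $\Lambda$ of codimension at least $n^2+n+1$. The flag manifold has dimension $n^2+2n-2$. For generic $\Lambda$, the flags that satisfy these equations therefore form a set of dimension at most $n-3$, which is empty if $n=2$. This proves the claim.

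Take a flag with $\theta=B_v(z,v)\neq0$. By \eqref{eq:eigen}, we have $B_v(z+tv,z+tv)=B_v(z,z)-t\theta$. After adding a multiple of $v$ to $z$, which preserves \eqref{eq:mirror} and $\theta$, we may assume that $B_v(z,z)=0$. Set
\[
\widetilde W\;=\;\{w\in W:B_v(z,w)=0\}\,\oplus\,\RR z .
\]
This space has dimension $n$ and does not contain $v$. By \eqref{eq:mirror}, the vector $v$ is silent on $\widetilde W$. Lemma \ref{lem:silent}, applied to $\widetilde W$ and $u=0$, gives the matrices $X_1$ and $X_{-1}$ that we need.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $d=\lfloor m/2\rfloor+1$, so that $m$ is $2d-1$ or $2d-2$. Theorem \ref{thm:lower} gives a non-identifiable matrix of rank $d$, unless $\KK=\RR$ and $m$ is a power of two. In that case Theorem \ref{thm:lower}(i) gives one of rank $m/2$. This proves (b). For a generic dictionary, Proposition \ref{prop:mirror} supplies rank $m/2+1$ in the exceptional case. Together with Theorem \ref{thm:upper}, this proves (a).
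\end{proof}

The same three results tell us how large a dictionary can be when the ambient dimension is fixed.

\begin{corollary}
\label{cor:size}
Let $3\leq d\leq m$. For a generic dictionary of size $m$, all matrices of rank $d$ in $\KK^{d\times m}$ are identifiable if and only if $m\leq2d-3$. No dictionary of size $m\geq2d-2$ has this property, except possibly when $\KK=\RR$ and $m=2d-2$ is a power of two.
\end{corollary}

We do not know whether a special dictionary can make use of the exception.

\section{Signatures of Higher Order}
\label{sec:higher}

We finish by showing that a gap of order $d$ between almost all paths and all full rank paths persists at higher orders. Let $m_\KK(d,k)$ be the largest size of a dictionary with the following property: if $X,Y\in\KK^{d\times m}$ have the same signatures of orders $1,\ldots,k$, and $X$ has rank $d$, then $Y$ is a scalar multiple of $X$. For comparison, Corollary \ref{cor:generic} allows $m$ to be about $d^{k-1}/k$.

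We need a multilinear version of the classical existence theorem for linear spaces on complete intersections; compare \cite{DM}.

\begin{lemma}
\label{lem:null}
Let $T_1,\ldots,T_l$ be multilinear forms on $\CC^M$ of orders $j_1,\ldots,j_l\geq1$. If $M\geq n+\sum_in^{j_i-1}$, then they all vanish identically on some subspace of dimension $n$.
\end{lemma}

\begin{proof}
We may assume equality, and write $\CC^M=W\oplus\bigoplus_i(W^*)^{\otimes(j_i-1)}$ with $\dim W=n$. Let $\pi$ and $\pi_i$ be the projections onto the summands. A tuple of forms defines a section of a vector bundle on the Grassmannian of $n$-planes. For the special forms
\[
T_i(y_1,\ldots,y_{j_i})\;=\;\langle\,\pi_iy_1,\;\pi y_2\otimes\cdots\otimes\pi y_{j_i}\rangle,
\]
this section vanishes at $W$. Its derivative there is the natural isomorphism from ${\rm Hom}(W,\CC^M/W)$ to $\bigoplus_i(W^*)^{\otimes j_i}$. By the implicit function theorem, the section of every nearby tuple has a zero. The tuples whose section has a zero form a Zariski closed set, since the Grassmannian is projective. Hence this set contains all tuples.
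\end{proof}

\begin{theorem}
\label{thm:higher}
Fix $k\geq4$. As $d\to\infty$, we have $m_\CC(d,k)=d^{k-2}+O(d^{k-3})$ and
\[
d^{k-2}-O(d^{k-3})\;\leq\;m_\RR(d,k)\;\leq\;(k-1)\,d^{k-2}+O(d^{k-3}).
\]
\end{theorem}

\begin{proof}
For the lower bounds we apply Proposition \ref{prop:count} with $F=\Lie^{\leq k}$ and $M=m\leq d^{k-2}$. For $r<d$, the number $f(d)-f(r)$ counts the necklaces that use at least one of $d-r$ given letters. Each letter occurs exactly once in $(d-1)^{k-1}$ necklaces of length $k$. So
\[
f(d)-f(r)\;\geq\;\max\Bigl(1,\frac{d-r}{k}\Bigr)(d-1)^{k-1}.
\]
The term $(d-r)(m+r)$ in $h(r)$ is at most $O(1/d)$ times this. Using Proposition \ref{prop:inertia}(a), we get $\delta\geq d^{k-1}-O(d^{k-2})$. Thus $\delta>dm$ for some $m=d^{k-2}-O(d^{k-3})$. A generic dictionary of that size has the required property over $\CC$, and hence over $\RR$.

For the upper bounds, fix any dictionary and set $n=d-1$. We seek a matrix $X$ with independent rows $w_1,\ldots,w_n,v$ such that all coordinates of $X\cdot\Lambda$ of odd degree in $v$ vanish. Negating $v$ then preserves the signatures up to order $k$, and the new matrix is not a multiple of $X$.

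Over $\CC$, fix $v\neq0$ with $p(v)=0$, and fix a complement of $\CC v$. Inserting $v$ into an odd number of slots of a component of $\Lambda$ gives a multilinear form on the complement. We need all these forms to vanish on ${\rm span}(w_1,\ldots,w_n)$. The forms of order zero vanish already. A Lie polynomial that is linear in a letter $v$ is a combination of brackets $[\cdots[[v,y_1],y_2],\ldots]$, so it is determined by its words that start with $v$. Hence we need just one form of order $k-1$, and a bounded number of forms of lower order. Lemma \ref{lem:null} applies once $m\geq n^{k-2}+O(n^{k-3})$.

Over $\RR$, we work on a product of $d$ copies of $\RR\PP^{m-1}$, with classes $x_1,\ldots,x_n,\ell$. We require the rows to be pairwise orthogonal. We also require one coordinate of $X\cdot\Lambda$ to vanish for each necklace in which $v$ occurs an odd number of times. The Euler class of each equation is a non-zero linear form over $\mathbb{F}_2$. Consider the lexicographic leading monomial of their product, with $\ell$ as the smallest variable. The exponent of $x_i$ is at most the number of equations that involve $w_i$. Rotating each necklace to start with $v$, we bound this by
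\[
n+\sum_{j=2}^k(j-1)\,d^{j-2}\;=\;(k-1)\,d^{k-2}+O(d^{k-3}).
\]
The exponent of $\ell$ counts those of our necklaces in which every $w_i$ occurs an even number of times. There are $O(d^{\lfloor(k-1)/2\rfloor})=O(d^{k-3})$ of them. If $m$ exceeds all these exponents, then the product of the Euler classes is non-zero in cohomology, and the equations have a common solution.
\end{proof}

\end{document}
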